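# What a Trainable Optimizer Learns

Claude

*Autonomous unpublished manuscript*

## Abstract

The Trainable Optimizer (TO) of Wang and Klabjan steps along an affine gradient model $A_tw+b_t$ that is fitted while the weights move. Its Taylor-expansion motivation suggests that $A_t$ approaches the Hessian $H$. We prove that this fails throughout a three-exponent family of non-summable learning rates, and we identify what is learned instead. For an open set of exponents, whenever the weights converge, the normalized slope converges to $H(H^{-1}\Sigma H^{-1})^{1/2}$, where $\Sigma$ is the gradient noise covariance. This is a generally non-symmetric square root of $\Sigma$. Among all square roots, it is the unique preconditioner with the smallest asymptotic covariance. TO therefore improves on full-matrix AdaGrad at equal step size, without computing a root, an inverse or a second derivative. In two other regimes, TO learns $\Sigma$ itself, or a slope exactly on the edge of stability.

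## 1 Introduction

Stochastic gradient methods minimize a loss $F(w)=\frac1N\sum_{i=1}^Nf_i(w)$, $w\in\mathbb R^d$, from mini-batch gradients $g_t=\nabla F^{\mathcal B_t}(w_t)$. Pseudo-linear TO (Wang & Klabjan, 2025) uses the update
$$w_{t+1}=w_t-\gamma_t\widehat G_t,\qquad \widehat G_t=A_tw_t+b_t .$$
The slope $A_t$ and the intercept $b_t$ take gradient steps of sizes $\alpha_t$ and $\beta_t$ on $\frac12|g_t-Aw_t-b|^2$. Near a minimizer $w^*$ we have $\nabla F(w)\approx H(w-w^*)$, so the correct slope is $H=\nabla^2F(w^*)$.

The existing analysis takes $\alpha_t$ summable. The slope then travels a bounded total distance, and it enters the convergence proof through a bound on its norm. We ask what the slope becomes when its training is allowed to continue.

The difficulty is that the model selects its own training points. Its answer to the regression problem turns out to depend on $\Sigma=\operatorname{Cov}(\nabla F^{\mathcal B}(w^*))$. Let
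$$K=H^{-1}\Sigma H^{-1},\qquad H\Gamma+\Gamma H=\Sigma,\qquad \lambda_t^2\sim\sum_{s\le t}\alpha_s\beta_s,\qquad T_t=\sum_{s\le t}\alpha_s\gamma_s,$$
where the second equation defines $\Gamma$, and let $\beta_\infty=\lim\beta_t$. Table 1 lists the limits.

| Regime | Condition | Leading behavior of $A_t$ |
|---|---|---|
| Covariance | $\gamma_t\lambda_t\ll\beta_t$ | $T_t\,\Sigma/(2-\beta_\infty)$ |
| Square root | $\beta_t\ll\gamma_t\lambda_t\ll1$ | $\lambda_t\,HK^{1/2}$ |
| Edge of stability | $\gamma_t\lambda_t\gg1$, $\beta_t\equiv1$ | $\gamma_t^{-1}(I+H\Gamma H^{-1}\Gamma^{-1})$ |

*Table 1. What the slope learns.*

Our contributions are the following.

- We show that the slope is unbounded on almost every convergent run, so it does not converge to $H$.
- We prove the three limits in Table 1. The first and third hold almost surely for strongly convex losses. The second holds almost surely on the event that the weights converge, and we give an initialization under which this event has probability arbitrarily close to one.
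- We show that, in the square-root regime, Diagonal TO learns the diagonal AdaGrad scaling.
- We prove that $HK^{1/2}$ is the best square root of $\Sigma$, and we find the largest possible gain over AdaGrad's choice $\Sigma^{1/2}$.

Section 2 discusses earlier work. Section 3 states the algorithm and the limit theorems. Section 4 makes the comparison with AdaGrad.

## 2 Related Work

### 2.1 Learning a Model in Closed Loop

Learned optimizers are usually trained offline (Andrychowicz et al., 2016). Wang & Klabjan (2025) train theirs within one run and obtain $O(1/t)$ bounds for strongly convex losses. Duda (2019) regresses gradients on iterates in order to estimate curvature.

It is classical that feedback can spoil identification (Lai & Robbins, 1982). The closest mechanism we know is that of Becker, Kumar & Wei (1985). In their self-tuning regulator, parameter increments are orthogonal to the current estimate, which converges to a random multiple of the truth. A similar orthogonality underlies defensive forecasting (Vovk, Takemura & Shafer, 2005). Our relation (B2) is a matrix version of this idea. For TO the orthogonality is not built in and has to be proved, and it determines $A_t$ only up to a rotation. Our main lemma settles both points. We also use the standard expansion of the squared iterate that underlies fluctuation–dissipation relations for SGD (Yaida, 2019).

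### 2.2 Matrix Preconditioning

Full-matrix AdaGrad (Duchi, Hazan & Singer, 2011) asymptotically preconditions by $\Sigma^{-1/2}$. Godichon-Baggioni, Lu & Portier (2024) learn this matrix with $O(d^2)$ operations per step. Leluc & Portier (2020) describe the covariance of preconditioned SGD by a Lyapunov equation. Devraj, Bušić & Meyn (2018) use matrix momentum to avoid inversion in Newton-type methods. TO also costs $O(d^2)$ per step, but it reaches a different square root from AdaGrad's. That root is strictly better unless $H$ and $\Sigma$ commute.

## 3 Limits of the Pseudo-linear Approximation

### 3.1 The Algorithm

We study the projected algorithm analyzed by Wang and Klabjan. Let $\Pi_{\mathcal F}$ be the projection onto the feasible set $\mathcal F$.

**Algorithm 1 (Full-TO).** Given $w_1\in\mathcal F$, $A_0$ and $b_0$, repeat for $t=1,2,\dots$

1. Sample $g_t$. Set $h_t=A_{t-1}w_t+b_{t-1}$ and $e_t=g_t-h_t$.
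2. Set $A_t=A_{t-1}+\alpha_te_tw_t^\top$ and $b_t=b_{t-1}+\beta_te_t$.
3. Set $\widehat G_t=A_tw_t+b_t$ and $w_{t+1}=\Pi_{\mathcal F}(w_t-\gamma_t\widehat G_t)$.

A heuristic explains the square root. Take $w^*=0$ and suppose that the weights stay at the zero of the model, so that $h_t\approx0$. Then $A_t\approx HC_t$ with $C_t=\sum_{s\le t}\alpha_sw_sw_s^\top\succeq0$. Also $A_tA_t^\top\approx\lambda_t^2\Sigma$. Together these force $C_t\approx\lambda_tK^{1/2}$.

### 3.2 Analyses

Vector norms are Euclidean and matrix norms are spectral unless marked otherwise. The proofs are in the appendix.

**Assumption 3.1.** The following conditions hold throughout.

1. $\mathcal F$ is compact and convex, and each $f_i$ is $C^2$ on a neighborhood of $\mathcal F$. Mini-batches have a fixed size and are drawn independently and uniformly.
2. $w^*$ is an interior point of $\mathcal F$ with $\nabla F(w^*)=0$, $H\succ0$ and $\Sigma\succ0$.
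3. With $n=t+\mu$ and $\mu\ge1$, the rates are $\alpha_t=\bar\alpha n^{-a}$, $\beta_t=\bar\beta n^{-p}$ and $\gamma_t=\bar\gamma n^{-q}$. Here $\bar\alpha,\bar\gamma>0$, $0<\bar\beta\le1$, and
$$\tfrac12<a<1,\qquad 0\le p<1-a,\qquad 0<q<1-a .$$

In particular, $\sum\alpha_t^2$ converges, while $\sum\alpha_t\beta_t$ and $\sum\alpha_t\gamma_t$ diverge. The loss need not be convex. Define
$$\nu=\frac{1-a-p}2,\qquad \lambda_t=\Big(\frac{\bar\alpha\bar\beta}{2\nu}\Big)^{1/2}n^\nu,\qquad \eta_t=\frac{\beta_t}{\lambda_t},$$
and the normalized covariance of the iterates
$$V_t=\frac{\sum_{s\le t}\alpha_s(w_s-w^*)(w_s-w^*)^\top}{\sum_{s\le t}\alpha_s\eta_s}.$$

**Proposition 3.2.** Almost surely on $\{w_t\to w^*\}$, we have $\sup_t\|A_t\|=\infty$.

Our main result identifies the growth in the square-root regime. An example of such exponents is $(a,p,q)=(0.6,0.2,0.2)$.

**Theorem 3.3.** Let $\nu<q<\nu+p$. For every initialization, almost surely on $\{w_t\to w^*\}$,
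$$\frac{A_t}{\lambda_t}\to M:=HK^{1/2},\qquad V_t\to\tfrac12K^{1/2}.$$

Note that $MM^\top=\Sigma$. The nominal step size $\gamma_t$ has disappeared from both limits, and $\eta_t$ has taken its place. To prove the theorem, we construct an energy that controls the predictions $h_t$ and the asymmetry of $H^{-1}A_t$ simultaneously. No stability of $A_t$ is assumed.

The next result shows that the conditioning event occurs. Let $U$ be a closed ball centered at $w^*$, contained in the interior of $\mathcal F$, on which $F$ is strongly convex.

**Theorem 3.4.** Let $\nu<q<\nu+p$. Fix $w_1$ in the interior of $U$, and set $A_0=\lambda_0I$ and $b_0=-A_0w_1$. Then $\mathbb P(w_t\to w^*)\to1$ as $\mu\to\infty$.

In the other two regimes the results are global.

**Theorem 3.5.** Let $F$ be strongly convex on $\mathcal F$. For every initialization, the following hold almost surely.

1. If $q>\nu+p$, then $w_t\to w^*$ and $A_t/T_t\to\Sigma/(2-\beta_\infty)$.
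2. If $\beta_t\equiv1$ and $q<\nu$, then $w_t\to w^*$ and $\gamma_tA_t\to B_*:=I+H\Gamma H^{-1}\Gamma^{-1}$.

Every eigenvalue of $I-B_*$ has modulus one. If $H\Sigma=\Sigma H$, then $B_*=2I$.

In the second case, the descent map of the learned model becomes marginally stable in every direction, although $\gamma_tH\to0$.

### 3.3 The Diagonal Variant

Diagonal TO starts from a diagonal $A_0$ and keeps only the diagonal of $e_tw_t^\top$ in step 2. It never squares a gradient, yet it recovers the root-mean-square scaling of AdaGrad.

**Theorem 3.6.** Let $\nu<q<\nu+p$. For Diagonal TO, almost surely on $\{w_t\to w^*\}$,
$$(A_t)_{ii}/\lambda_t\to\sqrt{\Sigma_{ii}}\qquad\text{for every }i.$$
Theorem 3.4 also holds for Diagonal TO, provided $F(w_1)<\min_{\partial U}F$.

## 4 Comparison with AdaGrad

Consider preconditioned SGD,
$$w_{t+1}=\Pi_{\mathcal F}(w_t-\eta_tP_t^{-1}g_t),$$
where the invertible matrix $P_t$ is determined by the past. Call $P$ a *stable square root* if $PP^\top=\Sigma$ and all eigenvalues of $P^{-1}H$ have positive real parts. Full-matrix AdaGrad corresponds to $P=\Sigma^{1/2}$. Let $V_P$ solve
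$$P^{-1}HV_P+V_PHP^{-\top}=I .$$

**Proposition 4.1.** Let $P$ be a stable square root.

1. For preconditioned SGD, $V_t\to V_P$ almost surely on $\{w_t\to w^*,\ P_t\to P\}$.
2. We have $V_P\succeq\frac12K^{1/2}$, with equality exactly when $P=M$. Moreover, $M=\Sigma^{1/2}$ exactly when $H\Sigma=\Sigma H$.
3. If $H$ has condition number $\chi$, then
$$1\le\frac{\operatorname{tr}(HV_{\Sigma^{1/2}})}{\operatorname{tr}(HV_M)}=\frac{\operatorname{tr}\Sigma^{1/2}}{\operatorname{tr}M}\le\frac{1+\chi}{2\sqrt\chi}.$$
For each $H$, the upper bound is the supremum over $\Sigma$.

By Theorem 3.3, TO attains the lower bound in item 2. The ratio in item 3 is the limiting ratio of the $\alpha_t$-weighted excess losses of AdaGrad and TO. For example, it exceeds $5$ when
$$H=\begin{pmatrix}1&0\\0&100\end{pmatrix},\qquad K^{1/2}=\begin{pmatrix}101&10\\10&1\end{pmatrix}.$$

This comparison concerns unaveraged iterates at the same step size $\eta_t$. It makes no claim about transients. Since $\eta_t$ decays more slowly than $t^{-1/2}$, it also does not improve on the $1/t$ rate available from other schedules or from averaging.

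## 5 Conclusion

Under the schedules studied here, the slope of TO does not approach the Hessian. Depending on the rates, it learns the noise covariance, the best square root of that covariance, or the stability boundary of its own update.

Several cases remain open. We have not identified the limit for $q<\nu$ when $\beta_t\not\equiv1$, or on the boundaries between regimes. In the square-root regime, we have not proved convergence of the weights from $A_0=0$. RankOne TO is not treated.

## A Proofs

### A.1 Technical Lemmas

**Notation.** Omitted subscripts denote the current time, $\Delta u_t=u_t-u_{t-1}$, and $\sum$ runs from $1$ to $t$. Put
$$x=w-w^*,\quad G=\nabla F(w),\quad \xi=g-G,\quad z=h-G,\quad X_t=\sum\alpha|x|^2 .$$
Thus $e=\xi-z$. The ratios $r=\alpha/\beta$ and $k=\alpha/\gamma$ decrease to zero.

The letter $L$ denotes deterministic constants and $\kappa$ denotes small positive exponents. Both may change from line to line. The vectors $x,g,\xi$ are bounded, and the conditional covariance $\Sigma_t$ of $\xi_t$ satisfies $|G|+\|\Sigma_t-\Sigma\|\le L|x|$.

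Let $\pi$ be the identity map for Full-TO and the diagonal part for Diagonal TO. For both algorithms,
$$\widehat G=h+\beta e+\alpha De=G+(1-\beta)z+\beta\xi+\alpha De, \tag{1}$$
where $D_t$ is bounded and predictable. It equals $|w_t|^2I$ or $\pi(w_tw_t^\top)$, respectively.

Call $t$ *admissible* if $w_1,\dots,w_{t+1}\in U$. Up to such a time the projection has not acted, so
$$x_{t+1}=x_t-\gamma\widehat G,\qquad h_{t+1}=(I-\gamma A_t)\widehat G .$$

In this subsection, $\mu$ exceeds a sufficiently large constant and $\|A_0\|+|b_0|\le\Lambda\lambda_0$ for a fixed $\Lambda$. A bound $O(\cdot)$ holds at all admissible times, with one random constant that is **bounded in probability uniformly in $\mu$ and in the initial state**. We write $u\doteq v$ if $\sum(u-v)=O(1)$.

We repeatedly use summation by parts in the form
$$\sum u=O(n^\theta)\ \Longrightarrow\ \sum n^{-j}u=\begin{cases}O(n^{\theta-j}),&j<\theta,\\ O(1),&j>\theta.\end{cases} \tag{2}$$
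Negative $j$ is allowed. If $n^{-\theta}\sum u$ has a limit and $j<\theta$, then $n^{j-\theta}\sum n^{-j}u$ tends to $\theta/(\theta-j)$ times that limit. Bounded monotone weights preserve any nondecreasing bound on partial sums.

**Lemma A.1.** If $\zeta_t$ are bounded martingale differences and $u_t$ is predictable, then
$$\sum\langle u,\zeta\rangle=O\Big(\big(1+\sum|u|^2\big)^{2/3}\Big)$$
at all times.

*Proof.* Let $v_t=1+\sum|u|^2$. Since $\sum v^{-4/3}|u|^2\le3$, the martingale $\sum v^{-2/3}\langle u,\zeta\rangle$ is bounded in $L^2$. Apply Doob's inequality and sum by parts. ∎

**Lemma A.2.** Let $\theta_t=\theta n^{-j}$ with $\theta>0$ and $0<j<1$. For bounded martingale differences $\zeta_t$, define $\psi_1=0$ and $\psi_{t+1}=(1-\theta_t)\psi_t+\theta_t\zeta_t$. Then $\psi_t\to0$ almost surely, and $\sup_t|\psi_t|\to0$ in probability as $\mu\to\infty$.

*Proof.* The sum $v_t$ of the squared coefficients of the $\zeta_s$ in $\psi_t$ obeys $v_{t+1}=(1-\theta_t)^2v_t+\theta_t^2$. For large $\mu$, induction gives $v_t\le2\theta_t$. Azuma's inequality gives $\mathbb P(|\psi_t|>\varepsilon)\le2\exp(-\varepsilon^2n^j/L)$. Sum over $t$. ∎

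**Lemma A.3.** For both algorithms,
$$\|A_t\|+|b_t|=O(\lambda),\qquad \sum\alpha\big(|z|^2+|\widehat G|^2\big)=O(\lambda^2),\qquad X_t=O\big(n^{\max(\nu,\,2\nu-q)}\big).$$
If $F$ is strongly convex on $\mathcal F$, these bounds hold at all times.

*Proof.* Let $\mathcal E_t=\|A_t\|_F^2+r_t|b_t|^2$ and $\delta=\beta+\alpha\max_{\mathcal F}|w|^2\le\frac32\beta$. Since $r$ decreases,
$$\Delta\mathcal E\le2\alpha\langle e,h\rangle+\alpha\delta|e|^2\le\alpha\Big(2\langle\xi,G+(1-\delta)z\rangle-\tfrac14|z|^2+4|G|^2+L\beta\Big).$$
Put $\ell_t^2=\lambda_t^2+X_t$. Lemma A.1 and Young's inequality give $\mathcal E_t+\sum\alpha|z|^2=O(\ell^2)$. By (1), also $\sum\alpha|\widehat G|^2=O(\ell^2)$.

The vector $b_t$ is a convex combination of $b_{t-1}$ and $g_t-A_{t-1}w_t$. Hence $|b_t|=O(\ell)$ and $\sum\alpha e=\sum r\Delta b=O(\ell)$. The identity
$$\Delta\operatorname{tr}A=\alpha\langle\xi-z,x\rangle+\alpha\langle e,w^*\rangle$$
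now gives $\sum\alpha\langle z,x\rangle=O(\ell)$. By (1), $\sum\alpha\langle\widehat G-G,x\rangle=O(\ell)$.

With or without projection,
$$2\alpha\langle\widehat G,x\rangle\le k\big(|x_t|^2-|x_{t+1}|^2\big)+\alpha\gamma|\widehat G|^2 .$$
Strong convexity therefore yields
$$X_t\le L\Big(1+\Big|\sum\alpha\langle\widehat G-G,x\rangle\Big|+\sum\alpha\gamma|\widehat G|^2\Big). \tag{3}$$

Suppose $X_t=O(n^\theta)$ with $\theta\ge2\nu$. Then (2) and (3) improve the exponent to $\max(\theta/2,\theta-q)$. Starting from the trivial exponent $1$, finitely many repetitions reach $2\nu$. Thus $\ell=O(\lambda)$, and one more repetition gives the stated bound on $X_t$. ∎

**Lemma A.4.** With $m=G+(1-\beta)z$, both algorithms satisfy
$$\Delta A\doteq\alpha\,\pi(ex^\top)\doteq-\alpha\,\pi(zx^\top), \tag{B1}$$
$$\Delta(AA^\top)\doteq\alpha\,\pi\big(\beta\Sigma_t-(2-\beta)zz^\top-zG^\top-Gz^\top\big), \tag{B2}$$
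$$\alpha\widehat G\widehat G^\top\doteq\alpha\big(mm^\top+\beta^2\Sigma_t\big), \tag{B3}$$
$$\Delta A\doteq r\gamma\,\pi\big(\widehat G\widehat G^\top+A_t\widehat Gx_{t+1}^\top\big). \tag{B4}$$

*Proof.* The decay exponent of $r$ is $a-p>2\nu$. By (2), $r\Delta u\doteq0$ whenever $u=O(\lambda^2)$. For the same reason, and because $\alpha\le r$,
$$\sum r\alpha\big(|x|^2+|z|^2+|\widehat G|^2\big)=O(1),\qquad \sum\alpha^2\big(1+|z|^2\big)=O(1). \tag{4}$$
By Lemma A.1 and (4), all martingale terms below have bounded sums.

For (B1), use $\alpha ew^{*\top}=r\,\Delta b\,w^{*\top}\doteq0$.

For (B2), expansion gives
$$\Delta(AA^\top)+r\,\pi\Delta(bb^\top)=\alpha\,\pi\big(eh^\top+he^\top+\beta ee^\top\big)+O(\alpha^2|e|^2).$$
Substitute $e=\xi-z$ and $h=G+z$. Relation (B3) follows in the same way from (1).

For (B4), equation (1) gives $\alpha ex^\top\doteq r(\widehat G-h)x^\top$. Also $rh_tx_t^\top\doteq rh_{t+1}x_{t+1}^\top$, and
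$$\widehat Gx_t^\top-h_{t+1}x_{t+1}^\top=\gamma\widehat G\widehat G^\top+\gamma A_t\widehat Gx_{t+1}^\top .\qquad∎$$

Since $X_t=O(\lambda^2n^{-\kappa})$, the Cauchy–Schwarz inequality turns (B2) and (B3) into
$$A_tA_t^\top=A_0A_0^\top+\pi\Big((\lambda_t^2-\lambda_0^2)\Sigma-\sum\alpha(2-\beta)zz^\top\Big)+O(\lambda^2n^{-\kappa}), \tag{5}$$
$$\sum\alpha\widehat G\widehat G^\top=\sum\alpha\big((1-\beta)^2zz^\top+\beta^2\Sigma\big)+O(\lambda^2n^{-\kappa}). \tag{6}$$

The next lemma is the main step.

**Lemma A.5.** Consider Full-TO with $\nu<q<\nu+p$. Let $C_0\succeq0$ satisfy $\|A_0-HC_0\|\le\Lambda$, and put
$$C_t=C_0+\sum\alpha xx^\top,\qquad \bar C_t=\big(C_0^2+(\lambda_t^2-\lambda_0^2)K\big)^{1/2},$$
$$\rho=G-Hx,\qquad R_t=\sum\alpha|\rho||x|,\qquad \omega_t=n^{-\kappa}+R_t/\lambda_t .$$
Then $\|A_t-H\bar C_t\|+\|C_t-\bar C_t\|=O(\lambda\,\omega^{1/4})$.

*Proof.* Since $q>\nu$, Lemma A.3 gives
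$$X_t+R_t+\|C_t\|=O(\lambda),\qquad \sum\alpha(|h|+|z|)|x|=O(\lambda^{3/2}),\qquad \sum\alpha\gamma|\widehat G|^2=O(\lambda n^{-\kappa}).$$

*Step 1: the energy.* Let $Z_t=\sum\alpha(h-\rho)x^\top$. Because $h-\rho=Hx+z$, relation (B1) gives
$$Z_t=HC_t-A_t+O(1). \tag{7}$$
Put $\tilde b_t=A_tw^*+b_t$ and $v_t=C_{t-1}x_t+H^{-1}\tilde b_{t-1}$. Since $A_{t-1}x_t=h_t-\tilde b_{t-1}$,
$$H^{-1}Z_{t-1}x_t=v_t-H^{-1}h_t+O(|x_t|).$$
Expand the increments of $\operatorname{tr}(Z^\top H^{-1}Z)$. Their second-order terms have bounded sums by (4), so
$$\tfrac12\operatorname{tr}(Z_t^\top H^{-1}Z_t)+\sum\alpha h^\top H^{-1}h=\sum\alpha h^\top v+O(\lambda^{3/2}+\lambda R_t). \tag{8}$$

*Step 2: we show that $\sum\alpha h^\top v=O(\lambda^2n^{-\kappa})$.* The vector $v$ is predictable, and both $|v|=O(\lambda)$ and $|v|=O(\lambda|x|+|h|)$ hold. By (1),
$$(1-\beta)\alpha h^\top v=k(x_t-x_{t+1})^\top v-\alpha\beta g^\top v-\alpha^2(De)^\top v .$$
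Here $p>0$, so $1/(1-\beta)$ is bounded and monotone. It suffices to bound the sums of the three terms on the right.

The third term sums to $O(\lambda)$. The noise part of the second sums to $O(\lambda^{4/3})$ by Lemma A.1. Its remaining part sums to $O(\lambda\sum\alpha\beta|x|^2+\lambda^{3/2})=O(\lambda^2n^{-\kappa})$.

The first term has two parts, corresponding to the two summands of $v$. For the first part,
$$2(x_t-x_{t+1})^\top C_{t-1}x_t=\big(x_t^\top C_{t-1}x_t-x_{t+1}^\top C_tx_{t+1}\big)+\alpha(x_t^\top x_{t+1})^2+\gamma^2\widehat G^\top C_{t-1}\widehat G .$$
After multiplication by $k$, the three sums are $O(\lambda)$, $O(X_t)$ and $O(\lambda^2n^{-\kappa})$.

For the second part,
$$(x_t-x_{t+1})^\top H^{-1}\tilde b_{t-1}=\big(x_t^\top H^{-1}\tilde b_{t-1}-x_{t+1}^\top H^{-1}\tilde b_t\big)+(\beta+\alpha w^\top w^*)(x-\gamma\widehat G)^\top H^{-1}e .$$
After multiplication by $k$, the first bracket sums to $O(\lambda)$. Three sums remain.

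- By (B1), $\sum\alpha x^\top H^{-1}e=O(\lambda)$. Inserting the weight $\beta/\gamma\propto n^{q-p}$ gives $O(\lambda^2n^{-\kappa})$, because $q-p<\nu$.
- The sum $\sum k\alpha(w^\top w^*)x^\top H^{-1}(\xi-z)$ is $O(\lambda^{3/2})$.
- The terms containing $\widehat G$ sum to at most $L\sum\alpha\beta|\widehat G|(1+|z|)$. This is $O(\lambda^2n^{-\kappa})$ by Cauchy–Schwarz and (2).

*Step 3: the square root.* Equation (8) now gives $\|Z_t\|^2+\sum\alpha|z|^2=O(\lambda^2\omega)$. Substituting (7) into (5), we obtain
$$C_t^2=\bar C_t^2+O(\lambda^2\omega^{1/2}).$$
Positive semidefinite matrices satisfy $\|C-\bar C\|\le\|C^2-\bar C^2\|^{1/2}$. This and (7) prove the lemma. ∎

**Lemma A.6.** Consider Diagonal TO with $\nu<q<\nu+p$. If $u_t=(A_t)_{ii}$ and $u_0\ge-\Lambda$, then
$$u_t=\big(u_0^2+(\lambda_t^2-\lambda_0^2)\Sigma_{ii}\big)^{1/2}+O(\lambda n^{-\kappa}).$$

*Proof.* Work in coordinate $i$. We have $2\gamma\widehat Gx_{t+1}=x_t^2-x_{t+1}^2-\gamma^2\widehat G^2$. Moreover, by (2) and (4),
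$$ru_t(x_t^2-x_{t+1}^2)=r\big(u_{t-1}x_t^2-u_tx_{t+1}^2\big)+r\alpha ewx_t^2\doteq0 .$$
Thus (B4) becomes
$$\Delta u\doteq r\gamma\,(1-\gamma u/2)\,\widehat G^2 .$$

The right side can be negative only when $n=O(1)$, since $\gamma u=O(n^{-\kappa})$. Hence $u_t\ge u_0-O(1)$, and so $|u_t|-u_t=O(1)$.

The partial sums of the right side are $O(\lambda)$. Inserting the weight $\beta/\gamma$ gives $\sum\alpha(1-\gamma u/2)\widehat G^2=O(\lambda^2n^{-\kappa})$. The same bound holds for $\sum\alpha\gamma|u|\widehat G^2$, hence for $\sum\alpha\widehat G^2$, and then for $\sum\alpha z^2$ by (6). Take square roots in (5). ∎

**Restarting.** The event $\{w_t\to w^*\}$ is covered by the countably many events that $w_t\in U$ for all $t>t_0$, with $t_0$ large and deterministic. Condition on the history up to $t_0$, replace $\mu$ by $\mu+t_0$, and choose $\Lambda$ larger than the norm of the current state. All later times are then admissible. The estimates above therefore hold as $t\to\infty$, almost surely on $\{w_t\to w^*\}$, for any initialization and any $\mu$. The same restart removes the size condition on $\mu$ from the last assertion of Lemma A.3.

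### A.2 Proof of Proposition 3.2

Suppose first that $\|A_t\|=o(\lambda_t)$. By (5), $\lambda^{-2}\sum\alpha zz^\top\to\Sigma/(2-\beta_\infty)$. By (6), $\lambda^{-2}\sum\alpha\widehat G\widehat G^\top$ has the same limit, because $(1-\beta)^2+\beta(2-\beta)=1$. Inserting the weight $\gamma/\beta$, and using $q-p<2\nu$, we obtain
$$\|A_t\|=o(\lambda_t)\ \Longrightarrow\ \frac1{T_t}\sum r\gamma\,\widehat G\widehat G^\top\to\frac{\Sigma}{2-\beta_\infty}. \tag{9}$$

Now suppose that $A_t$ is bounded. Since $\sum_s\alpha_s|\widehat G_s||x_{s+1}|=O(\lambda^2n^{-\kappa})$, the second term of (B4) sums to $o(T_t)$. Then (B4) and (9) give $\operatorname{tr}A_t\to\infty$, a contradiction. ∎

### A.3 Proof of Theorem 3.3 and of the Limit in Theorem 3.6

On $\{w_t\to w^*\}$ we have $|\rho|=o(|x|)$, so $R_t=o(\lambda_t)$. Restart and apply Lemma A.5 with $C_0=0$. This gives $A_t/\lambda_t\to HK^{1/2}$ and $C_t/\lambda_t\to K^{1/2}$. The limit of $V_t$ follows from $\sum\alpha\eta\sim2\lambda_t$.

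For Diagonal TO, restart and apply Lemma A.6. ∎

### A.4 Proof of Theorem 3.4 for Both Algorithms

For Full-TO, put
$$\Phi(w)=\tfrac12|w-w^*|^2,\qquad |u|_*^2=u^\top H^{-1}u,\qquad \bar A_t=H\big(\lambda_0^2H^{-2}+(\lambda_t^2-\lambda_0^2)K\big)^{1/2}.$$
For Diagonal TO, put
$$\Phi(w)=F(w)-F(w^*),\qquad |u|_*=|u|,\qquad \bar A_t=\big(\lambda_0^2I+(\lambda_t^2-\lambda_0^2)\pi(\Sigma)\big)^{1/2}.$$
The matrices $H^{-1}\bar A_t/\lambda_t$ in the first case, and $\bar A_t/\lambda_t$ in the second, range over a fixed compact set of positive definite matrices.

Consequently there are $\varepsilon_0,\theta>0$ such that, for large $\mu$, every $A$ with $\|A-\bar A_t\|\le\varepsilon_0\lambda_t$ has the following properties.

- (a) $\|A^{-1}\|\le L/\lambda_t$.
- (b) $|(I-\gamma_tA)u|_*\le(1-\theta\gamma_t\lambda_t)|u|_*$ for all $u$.
- (c) $\lambda_t\langle\nabla\Phi(w),A^{-1}\nabla F(w)\rangle\ge\theta\Phi(w)$ for $w\in U$, provided $|w-w^*|\le\varepsilon_0$ or $t\le\varepsilon_0\mu$.

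Property (b) uses the smallness of $\gamma_t\lambda_t$. The first case of (c) follows by linearizing $\nabla F$. The second follows from strong convexity, since $\bar A_t/\lambda_t$ is then close to $I$.

Fix a failure probability. Outside an event of that probability, the random constants in Lemmas A.3, A.5 and A.6 are below a number independent of $\mu$. Choose $\varepsilon_1\le\varepsilon_0$ small in terms of this number, with $\Phi(w_1)+\varepsilon_1<\min_{\partial U}\Phi$. Then take $\mu$ large.

Let $t_1=\lceil\mu^{p+\nu}\log\mu\rceil$ and $\sigma=L_1\beta_1/(\gamma_1\lambda_1)$, where $L_1$ is a large constant. As $\mu\to\infty$,
$$t_1/\mu\to0,\qquad \alpha_1t_1\to0,\qquad \sigma\to0,\qquad \sum_{s\le t_1}\eta_s\to\infty .$$
We prove the following by induction on $t$. All three statements hold at $t=1$.

1. $\|A_{t-1}-\bar A_{t-1}\|\le\varepsilon_0\lambda_{t-1}$.
2. $|h_t|_*\le\sigma$.
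3. $w_t\in U$ and $\Phi(w_t)\le\Phi(w_1)+\varepsilon_1$. If $t>t_1$, then also $|x_t|\le\varepsilon_1$.

Assume they hold up to time $t$. Then $|w_{t+1}-w_t|\le L\gamma_t$, so $w_{t+1}\in U$ and $t$ is admissible. Moreover,
$$R_t\le L\alpha_1t_1+X_t\sup_{|w-w^*|\le\varepsilon_1}\|\nabla^2F(w)-H\| .$$
Lemma A.5 with $C_0=\lambda_0H^{-1}$, or Lemma A.6, gives statement 1 at time $t+1$.

By (1) and (b),
$$|h_{t+1}|_*\le(1-\theta\gamma\lambda)|h_t|_*+L\beta . \tag{10}$$
Since $\beta/(\gamma\lambda)$ decreases, this gives statement 2.

For statement 3, follow the zero of the model, $y_t=w_t-A_{t-1}^{-1}h_t$. We have $y_{t+1}=w_t-A_t^{-1}\widehat G_t$. By (1) and (a),
$$\big|y_{t+1}-y_t+\beta A_{t-1}^{-1}g_t\big|\le L\eta(|h|+r),\qquad |y_t-w_t|\le L|h| .$$
Taylor's formula and (c) give
$$\Phi(y_{t+1})\le(1-\theta\eta)\Phi(y_t)+\theta\eta\big(\zeta_t+L(|h|+r+\eta)\big), \tag{11}$$
where $\zeta_t=-\theta^{-1}\lambda_t\langle\nabla\Phi(w_t),A_{t-1}^{-1}\xi_t\rangle$. Define $\zeta_t=0$ whenever statement 1 fails. Then the $\zeta_t$ are bounded martingale differences.

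Subtract the sequence $\psi_t$ of Lemma A.2, with $\theta_t=\theta\eta_t$, and iterate (11). On an event whose probability tends to one,
$$\Phi(w_{t+1})\le\Phi(w_1)\exp\Big(-\theta\sum\eta\Big)+o(1),$$
uniformly in $t$ as $\mu\to\infty$. This gives statement 3 and closes the induction.

Finally, let $t\to\infty$. Inequality (10) gives $h_t\to0$. Then (11) and Lemma A.2 give $\Phi(y_t)\to0$. Hence $w_t\to w^*$. ∎

### A.5 Proof of Theorem 3.5

All estimates in this subsection hold almost surely as $t\to\infty$.

**Convergence of the weights.** Lemma A.3 applies at all times, and $h_t=\widehat G_{t-1}+A_{t-1}(w_t-w_{t-1})$. In both cases of the theorem, $(1-\beta)\gamma\lambda=o(\beta)$ and $\alpha\lambda=o(\beta)$. So (1) gives
$$\widehat G_t=(1-\beta)\widehat G_{t-1}+\beta g_t+o(\beta)\big(1+|\widehat G_{t-1}|\big).$$
Thus $\widehat G_t$ is bounded. With $\tau=(1-\beta)/\beta$, we have $\widehat G=g-\tau\Delta\widehat G+o(1)$.

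Put $\varphi_t=|x_t|^2-2\gamma\tau\langle\widehat G_{t-1},x_t\rangle$. Since $\gamma\tau\to0$ and $\Delta(\gamma\tau)=o(\gamma)$, we have $\varphi_t=|x_t|^2+o(1)$ and
$$\varphi_{t+1}\le(1-2c\gamma)\varphi_t-2\gamma\langle\xi,x\rangle+o(\gamma),$$
where $c$ is the strong convexity constant. Lemma A.2 gives $w_t\to w^*$. After restarting, Lemma A.4 is available.

**The covariance regime.** Put $B=\gamma_{t-1}A_{t-1}=o(\beta)$. For large $t$, define
$$E=B(I-B)^{-1},\qquad J=\beta(\beta I+E)^{-1}.$$
Set $J=I$ whenever $\|B\|>\beta/4$. Then $J$ is bounded and predictable, and $J\to I$.

Since $B\widehat G_{t-1}=Eh=E(g-e)$, equation (1) gives $(\beta I+E)e=\Delta\widehat G+Eg-\alpha De$. Therefore
$$\alpha ex^\top=r\gamma J\widehat G\widehat G^\top+rJ\big(\widehat G_tx_{t+1}^\top-\widehat G_{t-1}x_t^\top\big)+\alpha(I-J)gx^\top-r\alpha JDex^\top .$$
The last two terms sum to $o(X_t)+O(1)$, by Lemma A.1 and (4).

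Because $e$ is bounded here, $\|\Delta(rJ)\|=O(r/n+r^2\gamma)=O(r/n+r\alpha)$. Summation by parts and (4) show that the second term sums to $O(1)$. By (B1),
$$A_t=\sum r\gamma J\widehat G\widehat G^\top+o(X_t)+O(1). \tag{12}$$

By (2), $\sum r\gamma|\widehat G|^2=O(T_t)$. Equations (1), (B1) and (3) give $X_t=O(T_t+\max_{s\le t}\|A_s\|)$. Together with (12), this yields $X_t+\|A_t\|=O(T_t)$. Since $q>\nu+p$, we have $T_t=o(\lambda_t)$. Now (9) and (12) prove item 1.

**The edge of stability.** Here $\widehat G=g+\alpha De=\xi+o(1)$, and $\sum\alpha^2|e|$ converges. Divide time into blocks $I_j=\{t:j<T_t\le j+1\}$, so that $\sum_{I_j}\alpha\gamma\to1$.

The martingales $\sum\alpha\xi x^\top$ and $\sum\alpha\gamma(\xi\xi^\top-\Sigma_t)$ converge. In particular, $\sum_{I_j}\alpha\gamma\widehat G\widehat G^\top\to\Sigma$. Now use
$$\alpha\big(\widehat Gx^\top+x\widehat G^\top\big)=k\big(x_tx_t^\top-x_{t+1}x_{t+1}^\top\big)+\alpha\gamma\widehat G\widehat G^\top .$$
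The series of the first term on the right converges by Dirichlet's test. Hence $Q_j=\sum_{I_j}\alpha xx^\top$ satisfies $HQ_j+Q_jH=\Sigma+o(1+\|Q_j\|)$, and so $Q_j\to\Gamma$.

Using $x_t=x_{t-1}-\gamma_{t-1}\widehat G_{t-1}$, we obtain
$$\sum_{I_j}\alpha g_tx_t^\top\to H\Gamma,\qquad \sum_{I_j}\alpha\widehat G_{t-1}x_t^\top\to H\Gamma-\Sigma=-\Gamma H. \tag{13}$$
The same estimates show that the partial sums within blocks are uniformly bounded.

Let $Y_t=\sum\alpha ex^\top=A_t+O(1)$, and now put $B_t=\gamma_tY_t$. Then
$$\Delta Y=\alpha(g_t-\widehat G_{t-1})x^\top+B_{t-1}\,\alpha\widehat G_{t-1}x^\top+o(\alpha\gamma).$$
Since $x\to0$ and $1/n=o(\alpha\gamma)$, we get $\|\Delta B\|=o(\alpha\gamma)(1+\|B_{t-1}\|)$.

Let the subscript $(j)$ denote the value just before block $j$. By Grönwall's inequality, the total variation of $B$ over that block is $o(1+\|B_{(j)}\|)$. Summation by parts and (13) give
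$$Y_{(j+1)}=Y_{(j)}+\Sigma-B_{(j)}\Gamma H+o\big(1+\|B_{(j)}\|\big).$$

Blocks have length $O(n^{a+q})$, and $a+2q<1$. Thus $\gamma_{(j+1)}/\gamma_{(j)}=1+o(\gamma_{(j)})$ and $\sum_j\gamma_{(j)}=\infty$. Since $B_*\Gamma H=\Sigma$,
$$B_{(j+1)}-B_*=(B_{(j)}-B_*)(I-\gamma_{(j)}\Gamma H)+o(\gamma_{(j)})\big(1+\|B_{(j)}\|\big).$$
The matrix $\Gamma H$ is similar to a positive definite matrix. In the corresponding norm, the linear part contracts by a factor $1-\theta\gamma_{(j)}$ for some $\theta>0$. Hence $B_{(j)}\to B_*$, and so $\gamma_tA_t\to B_*$.

Finally, put $S=H\Gamma$. Then $I-B_*=-SS^{-\top}$ and $\Sigma=S+S^\top$, which gives
$$(I-B_*)\Sigma(I-B_*)^\top=\Sigma .$$
So $I-B_*$ is similar to an orthogonal matrix. If $H$ commutes with $\Sigma$, then it commutes with $\Gamma$, and $B_*=2I$. ∎

### A.6 Proof of Proposition 4.1

Put $S=P^{-1}H$.

**Item 1.** The projection is eventually inactive. Expand $x_{t+1}x_{t+1}^\top-x_tx_t^\top$, multiply by the decreasing weight $\alpha/\eta$, and sum. The telescoping part is bounded, and so are the martingales by Lemma A.1. Since $P^{-1}\Sigma P^{-\top}=I$, we get
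$$SV_t+V_tS^\top=I+o(1+\|V_t\|).$$
The Lyapunov operator is invertible, so $V_t\to V_P$.

**Item 2.** Write $V=V_P\succ0$. The Lyapunov equation says that $SV=\frac12I+\Omega$ with $\Omega$ antisymmetric. Also $S^\top S=H\Sigma^{-1}H=K^{-1}$. Therefore
$$VK^{-1}V=\tfrac14I+\Omega^\top\Omega\succeq\tfrac14I .$$
This gives $K^{-1}\succeq\frac14V^{-2}$, and hence $V^2\succeq K/4$. Operator monotonicity of the square root yields $V\succeq\frac12K^{1/2}$.

Equality forces $\Omega=0$, so $S=K^{-1/2}$ and $P=M$. Conversely, $M$ is a stable square root and attains equality. We have $M=\Sigma^{1/2}$ exactly when $H^{-1}\Sigma^{1/2}$ is symmetric positive definite, that is, when $H$ and $\Sigma$ commute.

**Item 3.** Multiply the equation for $V_{\Sigma^{1/2}}$ by $\Sigma^{1/2}$ and take traces. This gives $2\operatorname{tr}(HV_{\Sigma^{1/2}})=\operatorname{tr}\Sigma^{1/2}$, which is the nuclear norm of $M$. Also $2\operatorname{tr}(HV_M)=\operatorname{tr}M$. The lower bound follows from item 2.

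Write $K^{1/2}=\sum_iv_iv_i^\top$. The triangle inequality and Kantorovich's inequality give
$$\operatorname{tr}\Sigma^{1/2}\le\sum_i|Hv_i|\,|v_i|\le\frac{1+\chi}{2\sqrt\chi}\sum_iv_i^\top Hv_i=\frac{1+\chi}{2\sqrt\chi}\operatorname{tr}M .$$
Equality is approached as $K^{1/2}\to vv^\top$, where $v$ attains equality in Kantorovich's inequality. ∎
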